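# Aligning Transformers with the Strict Bramble Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure transformers on $k$-tuples of nodes simulate the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL), but the simulation uses only a small part of their attention matrix. We determine what the whole matrix computes. We study the $k$-GT and the sparse $(k,s)$-GT of Müller and Morris, with structural embeddings that enter only queries and keys, independently of the choice of basis. The $k$-GT counts homomorphisms from a graph $F$ if and only if $F$ has strict bramble number at most $k$. For all $k$ and $s$, we characterize the graphs that the $(k,s)$-GT distinguishes by homomorphism counts. A duality theorem for decompositions with constrained bags then gives the exact set of countable patterns for the two models used in practice, the $(2,1)$-GT and the $(3,1)$-GT. These results settle every comparison among the transformers and between them and the WL hierarchy. For example, the $(2,1)$-GT is incomparable with the 3-WL, and the $k$-GT is incomparable with the $j$-WL for all $k<j<2k$.

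## 1 Introduction

The expressivity of graph learning architectures is usually measured against the Weisfeiler–Leman hierarchy (Cai et al., 1992). Kim et al. (2022) showed that an unmodified transformer reaches the $k$-WL when its tokens are $k$-tuples of nodes. Müller and Morris (2024) introduced the $k$-GT, whose tokens carry *node- and adjacency-identifying* embeddings, and showed that it exceeds the $k$-WL. Their $(k,s)$-GT keeps only the tuples that induce at most $s$ connected components.

These results are lower bounds, and their proofs let a tuple attend only to tuples that differ from it in at most one position. However, the same embeddings reveal all equalities and all edges between *any* two tuples. One attention score thus inspects $2k$ nodes, although a token remembers only $k$ of them.

**Present work.** We ask:

> *Which patterns can a pure transformer count with node- and adjacency-identifying attention?*

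The question needs a symmetry requirement, since a transformer that reads raw node identifiers can distinguish a graph from itself. Section 3.1 defines *invariant* parameterizations, which use the embeddings as the proofs of Müller and Morris do, and matches them with a color refinement. Section 3.2 shows that their power is governed by *lenient tree decompositions*, in which an edge may run between two adjacent bags. Section 3.3 derives all relations to the WL hierarchy; see Table 1. Section 4 shows that spectral and distance encodings do not change the answer for connected patterns of minimum degree at least three.

*Table 1: Expressivity of invariant parameterizations. The 2-WL has the power of the 1-WL.*

| Model | Müller and Morris | Counts $\hom(F,\cdot)$ iff $F$ has | Highest WL level subsumed | Lowest WL level bounding it |
|---|---|---|---|---|
| $(2,1)$-GT | above 1-WL | a lenient decomposition into nodes and edges | 2 | 4 |
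| $(3,1)$-GT | at least $(3,1)$-LWL | a lenient decomposition into subsets of connected triples | 2 | 6 |
| $k$-GT | above $k$-WL | strict bramble number $\le k$ | $k$ | $2k$ |

**Related work.** Zhou et al. (2024) give further simulations of the $k$-WL by higher-order transformers. Invariant graph networks of order $k$ compare two tuples by equalities only, and they are bounded by the $k$-WL (Geerts and Reutter, 2022). Zhang et al. (2024) proposed measuring a network by the set of patterns whose homomorphisms it counts, and we adopt this measure. The refinement closest to ours is that of Aivasiliotis et al. (2026). It compares concatenations of relation tuples by their overlap and corresponds to generalized hypertree width.

The strict bramble number goes back to Kozawa et al. (2014). Its duality with lenient, or weak, tree decompositions is due to Amini and Kool (2016) and Lardas et al. (2022). Our negative results use Roberson's (2022) version of the construction of Cai et al. (1992), and follow the strategy that Neuen (2024) used for treewidth. To our knowledge, the strict bramble number has not previously been linked to neural networks or homomorphism indistinguishability.

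## 2 Background

Graphs are finite, simple, nonempty and unlabeled. As in Müller and Morris (2024), the inputs of a transformer have no isolated nodes. Throughout, $k\ge2$ and $1\le s\le k$.

The *atomic type* $\operatorname{atp}(\mathbf u)$ of a tuple records which entries are equal and which are adjacent. We write $\operatorname{atp}(\mathbf u,\mathbf v)$ for the atomic type of a concatenation. The *tokens* of $G$ are the tuples in $V(G)^k$ whose entries induce at most $s$ components. They form the set $V(G)^k_s$. Homomorphisms map tokens to tokens. The $k$-GT is the $(k,k)$-GT.

We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\operatorname{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. For a node set $C$, $N(C)$ is the set of its neighbors outside $C$. We use the oblivious indexing of the WL hierarchy, for which the following facts hold when $j\ge2$.

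* **(W1)** Two graphs are $j$-WL-equivalent if and only if they have equal homomorphism counts from all graphs of treewidth less than $j$ (Dvořák, 2010; Dell et al., 2018).
* **(W2)** If $F$ has treewidth at least $j$, then $\hom(F,\cdot)$ differs on some two $j$-WL-equivalent graphs (Neuen, 2024).

Two nodes of a tree are *close* if they are equal or adjacent. A *lenient tree decomposition* of $F$ is a tree $T$ with bags $\chi(p)\subseteq V(F)$ such that

1. for each $x\in V(F)$, the nodes $p$ with $x\in\chi(p)$ form a nonempty subtree, and
2. each edge of $F$ lies in $\chi(p)\cup\chi(q)$ for some close $p,q$.

A *strict bramble* is a family of pairwise intersecting connected node sets. The *strict bramble number* $\operatorname{sbn}(F)$ is the least $k$ such that every strict bramble of $F$ can be hit by $k$ nodes. Lardas et al. (2022) show that $\operatorname{sbn}(F)\le k$ if and only if $F$ has a lenient tree decomposition with bags of size at most $k$. Equivalently, $F$ is a minor of the lexicographic product of a tree with $K_k$.

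## 3 Exact expressive power of pure transformers

### 3.1 Invariant parameterizations

Fix a bound $r$ on the number $n$ of nodes. An *identifying embedding* of $G$ is a matrix $\mathbf P=[\mathbf P_N\ \ \mathbf P_A]$ with $\mathbf P_N,\mathbf P_A\in\mathbb R^{n\times r}$ and
$$\mathbf P_N\mathbf P_N^T=\mathbf I,\qquad \mathbf P_A\mathbf P_A^T=\mathbf L,$$
where $\mathbf L$ is the Laplacian of $G$. Müller and Morris obtain node and adjacency identification by approximating such factorizations with Laplacian encodings. As in their proofs, the input token of $\mathbf u\in V(G)^k_s$ is
$$\big[\,\mathbf h^{(0)}(\mathbf u)\ \ \mathbf P(u_1)\ \cdots\ \mathbf P(u_k)\,\big].$$
Here $\mathbf h^{(0)}(\mathbf u)$ is a learnable embedding of $\operatorname{atp}(\mathbf u)$ and the degrees of $u_1,\dots,u_k$. We call the remaining coordinates the *structural block*. Each layer applies multi-head softmax attention with a residual connection, followed by a feed-forward network.

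**Definition 1.** A parameterization of the $(k,s)$-GT is *invariant* if the following conditions hold.

1. Only queries and keys read the structural block, and each layer passes it on unchanged. The graph-level output is a function of the multiset of the final non-structural features.
2. On each input graph, the attention matrices are the same for all identifying embeddings.

We write $\mathbf h^{(t)}(\mathbf u)$ for the non-structural features after layer $t$. The $(k,s)$-GT *distinguishes* two graphs if some invariant parameterization gives them different outputs. It *counts* a graph parameter if that parameter agrees on all pairs it does not distinguish. Our positive results apply a fortiori to unrestricted parameterizations, while our negative results rely on Definition 1.

Consider the following coloring of the tokens:
$$
\begin{aligned}
c_0(\mathbf u)&=\big(\operatorname{atp}(\mathbf u),\deg u_1,\dots,\deg u_k\big),\\
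c_{t+1}(\mathbf u)&=\Big(c_t(\mathbf u),\ \{\!\!\{(\operatorname{atp}(\mathbf u,\mathbf v),c_t(\mathbf v))\mid \mathbf v\in V(G)^k_s\}\!\!\}\Big).
\end{aligned}\tag{1}
$$
We write $G\equiv_{k,s}H$ if $G$ and $H$ have the same multiset of colors for every $t$.

**Theorem 2.** *For every invariant parameterization, $\mathbf h^{(t)}(\mathbf u)$ is a function of $c_t(\mathbf u)$. Conversely, for every $r$ and every depth, there is an invariant parameterization with one head per layer such that, in every layer,*
$$\mathbf h^{(t)}(\mathbf u)=\mathbf h^{(t)}(\mathbf u')\iff c_t(\mathbf u)=c_t(\mathbf u')$$
*for all tokens of all input graphs with at most $r$ nodes. In particular, the $(k,s)$-GT distinguishes $G$ and $H$ if and only if $G\not\equiv_{k,s}H$.*

The proof is in Appendix A. It also shows that a counted parameter can be output exactly on all graphs with at most $r$ nodes. Like the simulations of Müller and Morris, the construction uses real arithmetic and weights that depend on $r$.

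### 3.2 Countable patterns

**Definition 3.** A set $X\subseteq V(F)$ is *$(k,s)$-guarded* if it is contained in the set of entries of a token of $F$. The class $\mathcal L_{k,s}$ consists of the graphs that have a lenient tree decomposition with $(k,s)$-guarded bags.

Thus $\mathcal L_{k,k}=\{F\mid\operatorname{sbn}(F)\le k\}$. Intuitively, a token stores the image of one bag, and an attention score checks the edges between two adjacent bags.

**Theorem 4.** *For all graphs $G$ and $H$, we have $G\equiv_{k,s}H$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal L_{k,s}$.*

The proof is in Appendix B. Theorem 4 leaves open whether these counts determine the counts of further patterns. To exclude this, we need an obstruction. A *$(k,s)$-haven* of $F$ assigns to each guarded set $X$ a component $\beta(X)$ of $F-X$, such that
$$\beta(X)\cap\beta(Y)\neq\emptyset\quad\text{for all guarded }X,Y.$$

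**Proposition 5.** *Let $F$ be connected and have a $(k,s)$-haven. Then there are graphs $G\equiv_{k,s}H$ without isolated nodes such that $\hom(F,G)>\hom(F,H)$, and $\hom(F',G)\ge\hom(F',H)$ for every graph $F'$.*

For $s=k$, the known duality supplies a haven whenever no decomposition exists. Its proof uses Menger's theorem, which controls the size of a bag but not its connectivity. We prove a duality that also covers sparse tokenizations.

**Theorem 6.** *Let $s\ge k-1$ or $k\le3$. Then every graph outside $\mathcal L_{k,s}$ has a $(k,s)$-haven.*

These two statements are proved in Appendices C and D. Together they give our main result.

**Theorem 7.** *Let $s\ge k-1$ or $k\le3$.*

1. *The $(k,s)$-GT counts $\hom(F,\cdot)$ if and only if $F\in\mathcal L_{k,s}$. In particular, for every $k\ge 2$,*
$$\text{the $k$-GT counts }\hom(F,\cdot)\iff\operatorname{sbn}(F)\le k.$$
2. *If $F$ has no isolated nodes, the $(k,s)$-GT counts $\operatorname{sub}(F,\cdot)$ if and only if every loop-free quotient of $F$ is in $\mathcal L_{k,s}$.*

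The proof is in Appendix E. In the terminology of Roberson (2022), it shows that the graphs of strict bramble number at most $k$ form a *homomorphism distinguishing closed* class. Roberson conjectured this property for all classes closed under minors and disjoint unions. The general conjecture was recently refuted by Kristjánsson; see the account in arXiv:2612.30944.

### 3.3 Position in the Weisfeiler–Leman hierarchy

The next two results hold for all $k$ and $s$. They are also proved in Appendix E.

**Theorem 8.** *Let $j,k'\ge2$ and $1\le s'\le k'$.*

1. *The $j$-WL is at least as expressive as the $(k,s)$-GT if and only if $j\ge2k$.*
2. *The $(k,s)$-GT is at least as expressive as the $j$-WL if and only if $j\le\max(s,2)$.*
3. *The $(k,s)$-GT is at least as expressive as the $(k',s')$-GT if and only if $k\ge k'$ and $s\ge s'$.*

Hence $k$ alone determines the best WL upper bound, and $s$ alone determines the best WL lower bound.

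In their experiments, Müller and Morris use the 3-WL as a possible upper bound for the $(2,1)$-GT and the $(3,1)$-GT. It bounds neither. For instance, $K_4\in\mathcal L_{2,1}$, so the $(2,1)$-GT separates the $4\times4$ rook's graph from the 3-WL-equivalent Shrikhande graph, which contains no $K_4$. They also infer from their simulations that the $(k,1)$-GTs form a strict hierarchy. Strictness additionally needs an upper bound on the smaller model, which part 3 provides for invariant parameterizations.

**Corollary 9.** *For $m\ge3$, the $(k,1)$-GT counts the cycles of length $m$ if and only if $m\le2k$.*

Among the models with connected tokens, the $(3,1)$-GT is therefore the smallest that counts five- and six-membered rings.

## 4 Spectral and distance encodings

Laplacian encodings carry more invariant information than equality and adjacency. To account for it, let the *walk type* $\omega(x,y)$ be the multiset of the degree sequences of all walks from $x$ to $y$, of all lengths.

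The walk type determines the distance between $x$ and $y$. It also determines the $(x,y)$-entry of every polynomial in the adjacency matrix, the random-walk matrix, or the normalized or unnormalized Laplacian. By interpolation, it determines the corresponding entries of their eigenprojections.

The *walk-biased* $(k,s)$-GT may add to each attention score an arbitrary function of the walk types of all pairs among the $2k$ nodes involved.

**Theorem 10.** *Let $s\ge k-1$ or $k\le3$, and let $F$ be connected with minimum degree at least three. The walk-biased $(k,s)$-GT counts $\hom(F,\cdot)$ if and only if $F\in\mathcal L_{k,s}$.*

The proof is in Appendix F.

## 5 Conclusion

The strict bramble number plays the role for node- and adjacency-identifying attention that treewidth plays for the Weisfeiler–Leman algorithm. For $k\ge4$ and $s\le k-2$, Theorems 4 and 8 still determine the distinguishing power, but we do not know whether a pattern outside $\mathcal L_{k,s}$ can be counted. Our upper bounds also do not cover parameterizations whose values or feed-forward networks process the structural block.

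## Appendix A. Proof of Theorem 2

**Upper bound.** We use induction on $t$. The case $t=0$ holds by definition. Suppose that $\mathbf h=\mathbf h^{(t)}$ is a function of $c_t$, so that it does not depend on $\mathbf P$. Let $Z(\mathbf u,\mathbf v)$ be the score of a head in the next layer. It is a bilinear form in the two tokens, after absorbing bias terms into a constant coordinate of $\mathbf h$.

The attention matrix determines $Z(\mathbf u,\mathbf v)-Z(\mathbf u,\mathbf u)$. This difference is therefore unchanged when we replace $\mathbf P$ by $[\mathbf P_N\mathbf O_1\ \ \mathbf P_A\mathbf O_2]$ with orthogonal $\mathbf O_1,\mathbf O_2$. Average over independent Haar-distributed $\mathbf O_1,\mathbf O_2$, using $\mathbb E[\mathbf O]=0$ and $\mathbb E[\mathbf O\mathbf W\mathbf O^T]=\frac{\operatorname{tr}\mathbf W}{r}\mathbf I$. It follows that the attention matrix is the softmax of
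$$\bar Z(\mathbf u,\mathbf v)=\mathbf h(\mathbf u)\mathbf W_0\mathbf h(\mathbf v)^T+\sum_{i,j\le k}\big(a_{ij}\mathbf I_{u_iv_j}+b_{ij}\mathbf L_{u_iv_j}\big),\tag{2}$$
with coefficients that do not depend on the graph. This score is determined by $c_t(\mathbf u)$, $c_t(\mathbf v)$ and $\operatorname{atp}(\mathbf u,\mathbf v)$. The value vector of $\mathbf v$ is determined by $c_t(\mathbf v)$. Hence $c_{t+1}(\mathbf u)$ determines $\mathbf h^{(t+1)}(\mathbf u)$.

**Lower bound.** Every score of the form (2) is realized by an invariant head. Only finitely many colors $\gamma$ occur in round $t$ on graphs with at most $r$ nodes. We maintain $\mathbf h^{(t)}(\mathbf u)=(z_{c_t(\mathbf u)},0)$, where the reals $z_\gamma$ are algebraically independent over $\mathbb Q$.

Take $\mathbf W_0=0$, and choose $a_{ij},b_{ij}$ so that all the numbers $e^{a_{ij}},e^{b_{ij}},z_\gamma$ are algebraically independent. The head averages the first coordinate and writes the result $o(\mathbf u)$ to the second. For a token $\mathbf u$, define the multilinear polynomials
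$$\Phi_\gamma=\sum_{\mathbf v:\,c_t(\mathbf v)=\gamma}\ \prod_{i,j}x_{ij}^{[u_i=v_j]}\,y_{ij}^{[u_iv_j\in E]},\qquad \Phi=\sum_\gamma\Phi_\gamma .$$
The color $c_{t+1}(\mathbf u)$ carries the same information as $c_t(\mathbf u)$ together with all $\Phi_\gamma$. Moreover, $o(\mathbf u)$ is the value of $\sum_\gamma z_\gamma\Phi_\gamma/\Phi$ at
$$x_{ij}=e^{a_{ij}+b_{ij}\deg u_i},\qquad y_{ij}=e^{-b_{ij}}.$$
These numbers and the $z_\gamma$ are again algebraically independent.

Let $\mathbf u'$ be a token of a possibly different graph, with polynomials $\Phi'_\gamma$ and $\Phi'$. Suppose that $c_t(\mathbf u)=c_t(\mathbf u')$ and $o(\mathbf u)=o(\mathbf u')$. The two evaluation points agree, so $\Phi_\gamma\Phi'=\Phi'_\gamma\Phi$ as polynomials, for every $\gamma$. We show that the normalization has lost no information, that is, $\Phi_\gamma=\Phi'_\gamma$.

Let $\Psi$ be the sum of the $\Phi_\gamma$ over the colors of constant tokens $(w,\dots,w)$, and define $\Psi'$ likewise. Then
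$$\Phi_\gamma\Psi'=\Phi'_\gamma\Psi.\tag{3}$$
The variable $x_{11}$ occurs in exactly one monomial of $\Psi$, namely that of $w=u_1$. This monomial has coefficient $1$ and is divisible by $x_{11}\cdots x_{1k}$. No variable divides $\Psi$, since $x_{ij}$ is absent for $w\ne u_i$ and $y_{ij}$ is absent for $w=u_i$.

In a factorization of a multilinear polynomial, the factors have disjoint variables. If $\Psi=fg$ and $x_{11}$ occurs in $f$, then $g$ therefore has a single monomial, and so $g$ is constant. Thus $\Psi$ is irreducible, and so is $\Psi'$.

Suppose that $\Psi$ and $\Psi'$ are not proportional. By (3), $\Psi$ divides every $\Phi_\gamma$. Let $\gamma$ be the color of a nonconstant token in the graph of $\mathbf u$, which exists because that graph has an edge. Then $\Phi_\gamma$ is a nonzero multilinear multiple of $\Psi$, so it has a monomial divisible by $x_{11}\cdots x_{1k}$. Only the constant token $(u_1,\dots,u_1)$ produces such a monomial, a contradiction.

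Hence $\Psi$ and $\Psi'$ are proportional, and the coefficient $1$ makes them equal. Now (3) gives $\Phi_\gamma=\Phi'_\gamma$.

The pair $(z_{c_t(\mathbf u)},o(\mathbf u))$ thus determines $c_{t+1}(\mathbf u)$. A feed-forward network maps these finitely many pairs to $(z_{c_{t+1}(\mathbf u)},0)$, which completes the induction. Finally, the sum of the features over all tokens determines the multiset of colors, and a last feed-forward network can interpolate any function of that multiset. ∎

## Appendix B. Proof of Theorem 4

**Colors determine counts.** Let $(T,\chi)$ witness $F\in\mathcal L_{k,s}$. List each bag as $\chi(p)=\{x^p_1,\dots,x^p_{m_p}\}$. Call a family $(\mathbf u^p)_{p\in V(T)}$ of tokens of $G$ *consistent* if, for all close $p,q$ and all $i\le m_p$ and $j\le m_q$,
$$x^p_i=x^q_j\Rightarrow u^p_i=u^q_j,\qquad x^p_ix^q_j\in E(F)\Rightarrow u^p_iu^q_j\in E(G).\tag{4}$$
By the two axioms of a lenient tree decomposition, a consistent family defines a homomorphism $x^p_i\mapsto u^p_i$.

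Conversely, let $\varphi\colon F\to G$ be a homomorphism. The list of each bag is a prefix of a token of $F$, so its image is a prefix of a token of $G$. The consistent families that define $\varphi$ arise by extending these prefixes to tokens independently. Let $w_m(\mathbf u)$ be the number of tokens that agree with $\mathbf u$ in the first $m$ positions. Then
$$\hom(F,G)=\sum_{(\mathbf u^p)\text{ consistent}}\ \prod_p\frac1{w_{m_p}(\mathbf u^p)}.$$

Let $\kappa_{pq}(\mathbf u^p,\mathbf u^q)\in\{0,1\}$ indicate condition (4) for $p,q$. Root $T$, and put
$$f_p(\mathbf u)=\frac{\kappa_{pp}(\mathbf u,\mathbf u)}{w_{m_p}(\mathbf u)}\prod_{q\text{ child of }p}\ \sum_{\mathbf v}\kappa_{pq}(\mathbf u,\mathbf v)f_q(\mathbf v).$$
Here $\kappa_{pq}$ depends only on $\operatorname{atp}(\mathbf u,\mathbf v)$, and $w_m$ depends only on $c_1(\mathbf u)$. By induction from the leaves, $f_p(\mathbf u)$ is a function of $c_t(\mathbf u)$ for large $t$, and this function does not depend on $G$. Since $\hom(F,G)=\sum_{\mathbf u}f_{\mathrm{root}}(\mathbf u)$, equivalent graphs have equal counts.

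**Counts determine colors.** We adapt the interpolation argument of Dvořák (2010). A *scheme* consists of a rooted tree, variables $x^p_1,\dots,x^p_k$ for each tree node $p$, and constraints $x=y$ or $xy\in E$ between variables of close nodes. For each $p$, we require that the constraints among its own $k$ variables connect them into at most $s$ components. Every solution then assigns a token to every tree node.

Identify variables along the equality constraints, and turn the edge constraints into edges. If a loop arises, the scheme has no solution in any graph. Otherwise we obtain a graph $F$ whose homomorphisms are the solutions. The classes of $x^p_1,\dots,x^p_k$ form a guarded bag of $F$. These bags form a lenient tree decomposition, because constraints involve only close nodes. Hence $F\in\mathcal L_{k,s}$.

Each scheme defines a function on $V(G)^k_s\sqcup V(H)^k_s$, which counts the solutions with a given token at the root. Let $\mathcal A$ be the linear span of these functions. If $G$ and $H$ have equal counts over $\mathcal L_{k,s}$, then each $f\in\mathcal A$ has the same sum over the tokens of $G$ as over those of $H$. It remains to show that $\mathcal A$ contains the indicator of every color.

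Merging roots shows that $\mathcal A$ is closed under products. By inclusion–exclusion, the indicator of an atomic type $\tau$ is a signed sum of conjunctions of constraints, each containing all constraints that hold in $\tau$. This has two consequences.

* The space $\mathcal A$ contains the indicator of each atomic type of a token, and hence the constant $1$.
* If $f\in\mathcal A$ and $\tau$ is the atomic type of a pair of tokens, then $\mathbf u\mapsto\sum_{\mathbf v}[\operatorname{atp}(\mathbf u,\mathbf v)=\tau]f(\mathbf v)$ is in $\mathcal A$. To see this, attach a new root by each of the conjunctions.

By polynomial interpolation on a finite set, $\mathcal A$ contains the indicators of all level sets of its members. The degree of $u_i$ is the number of constant tokens $(w,\dots,w)$ with $u_iw\in E$, so it belongs to $\mathcal A$. This gives the indicators of the colors of round $0$. The second item and (1) give those of all later rounds by induction. ∎

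## Appendix C. Proof of Proposition 5

**Construction.** We recall the graphs of Roberson (2022) and their counting property. Let $E(v)$ be the set of edges of $F$ at $v$. For $U\subseteq V(F)$, the graph $F_U$ has the nodes $(v,S)$ with $S\subseteq E(v)$ and $|S|\equiv[v\in U]\pmod2$. Nodes $(v,S)$ and $(w,S')$ are adjacent if $vw\in E(F)$ and $vw\notin S\triangle S'$. The projection $\pi(v,S)=v$ is a homomorphism to $F$. Fix a node $z_0$, and put $G=F_\emptyset$ and $H=F_{\{z_0\}}$.

The lifts of a homomorphism $F'\to F$ to $F_U$ are the solutions of a linear system over $\mathbb F_2$. Only its right-hand side depends on $U$, and the system is homogeneous for $U=\emptyset$. Hence $\hom(F',G)\ge\hom(F',H)$. The identity of $F$ lifts to $G$. It does not lift to $H$, since a lift $v\mapsto(v,S_v)$ counts every edge zero or two times in $\sum_v|S_v|$. Thus $\hom(F,G)>\hom(F,H)$.

The graph $F$ is neither a single node nor a star. Indeed, for the center $v$ of a star, $\beta(\{v\})$ would be a leaf $\{w\}$ and would miss $\beta(\{w\})$. So every node $v$ has a neighbor $w$ of degree at least two, and every node over $v$ has a neighbor over $w$. Hence $G$ and $H$ have no isolated nodes.

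**Equivalence.** For $M\subseteq E(F)$, let
$$\sigma_M(v,S)=\big(v,\ S\triangle(M\cap E(v))\big).$$
We say that $M$ has *defect* $z$ if its set of odd-degree nodes is $\{z_0\}\triangle\{z\}$. Every defect occurs, since $F$ is connected. If $M$ has defect $z$, then $\sigma_M$ restricts to an isomorphism
$$G-\pi^{-1}(z)\ \longrightarrow\ H-\pi^{-1}(z)\tag{5}$$
that commutes with $\pi$.

Let $\mathbf u$ be a token of $G$, and let $X$ be the guarded set of entries of $\pi(\mathbf u)$. We call $\mathbf u$ and $\sigma_M(\mathbf u)$ *matched* whenever $M$ has a defect $z\in\beta(X)$.

*Claim.* If $\mathbf u$ and $\mathbf u'=\sigma_M(\mathbf u)$ are matched, there is a bijection $\theta\colon V(G)^k_s\to V(H)^k_s$ such that, for all $\mathbf v$, the tokens $\mathbf v$ and $\theta(\mathbf v)$ are matched and $\operatorname{atp}(\mathbf u,\mathbf v)=\operatorname{atp}(\mathbf u',\theta(\mathbf v))$.

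We define $\theta$ separately over each token $\mathbf y$ of $F$. Let $Y$ be its set of entries. Choose $z'\in\beta(X)\cap\beta(Y)$ and a path $Q$ from $z$ to $z'$ inside $\beta(X)$. The set $M'=M\triangle E(Q)$ has defect $z'$. Since $Q$ avoids $X$, we have $\sigma_{M'}(\mathbf u)=\mathbf u'$.

Put $\theta=\sigma_{M'}$ on the tokens over $\mathbf y$. As $z'\notin X\cup Y$, (5) shows that $\theta$ maps these tokens bijectively to the tokens of $H$ over $\mathbf y$, and that it preserves the joint atomic type. As $z'\in\beta(Y)$, the resulting pairs are matched. This proves the claim.

Applied to constant tokens $\mathbf v$, the claim shows that matched tokens have the same degrees, and hence the same color $c_0$. By the claim and induction, they have the same color $c_t$ for all $t$. Any one of the bijections $\theta$ now shows that $G\equiv_{k,s}H$. ∎

## Appendix D. Proof of Theorem 6

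Write $V=V(F)$. A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *separator* is $A\cap B$. The separations form a lattice with
$$(A,B)\wedge(C,D)=(A\cap C,B\cup D),\qquad (A,B)\vee(C,D)=(A\cup C,B\cap D).$$
Let $\mathcal S$ be the set of separations with a guarded separator. The assumption on $k$ and $s$ is used only in the following lemma. It states that $\mathcal S$ is structurally submodular in the sense of Diestel et al. (2019).

**Lemma 11.** *Let $s\ge k-1$ or $k\le3$. For any two members of $\mathcal S$, their meet or their join is in $\mathcal S$.*

*Proof.* Let $(A,B)$ and $(C,D)$ have guarded separators $X$ and $Y$. The separators of their meet and join are
$$Z_1=(X\cap C)\cup(Y\cap A),\qquad Z_2=(X\cap D)\cup(Y\cap B),$$
and $|Z_1|+|Z_2|=|X|+|Y|\le2k$. This settles the case $s=k$.

For $s=k-1$, the guarded sets are the sets of size less than $k$ and the $k$-sets that span an edge. We may thus assume that all four sets have size $k$. Then $X$ spans an edge. It lies in $C$ or in $D$, and hence in $Z_1$ or $Z_2$.

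The case $(k,s)=(3,1)$ remains. If $X\subseteq C$, then $Z_2\subseteq Y$, and if $X\subseteq D$, then $Z_1\subseteq Y$. By this and the symmetric observation, we may assume that there are nodes
$$a\in X\setminus D,\quad b\in X\setminus C,\quad c\in Y\setminus B,\quad d\in Y\setminus A.$$
The nodes $a,b$ are distinct and nonadjacent, and they lie in a guarded set. So they have a common neighbor $m$, which we take in $X$ if $|X|=3$. Necessarily $m\in Y$.

If $|X|=3$, then $m\ne c,d$, so $Y=\{c,m,d\}$. As $Y$ is connected and $c,d$ are nonadjacent, $m$ is adjacent to $c$. Hence $Z_1=\{a,m,c\}$ is connected. The case $|Y|=3$ is symmetric. Otherwise $Z_1=\{a,c\}$, $Z_2=\{b,d\}$ and $m\in\{c,d\}$, so $Z_1$ or $Z_2$ is an edge. ∎

We now follow the outline of Mazoit's (2013) proof of treewidth duality. In place of Menger's theorem, we use a variant of the separability lemma of Diestel et al. (2019, Lemma 13). The variant has to handle two sets that are disjoint but possibly adjacent.

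A *flap* is a nonempty connected set $C$ such that $N(C)$ is guarded. A *partial decomposition* is a lenient tree decomposition of an induced subgraph $F[R]$ whose bags are guarded in $F$, such that $N(K)$ lies in a bag for each component $K$ of $F-R$. Here $R$ may be empty. We call these components the *petals*. Every petal is a flap.

**Lemma 12.** *Let $C$ and $D$ be disjoint petals of partial decompositions $\mathcal D_C$ and $\mathcal D_D$, respectively. Then there is a partial decomposition each of whose petals is contained in a petal of $\mathcal D_C$ other than $C$, or in a petal of $\mathcal D_D$ other than $D$.*

*Proof.* **Choosing a separation.** Let
$$\mathcal S_C=\{(U,W)\in\mathcal S\mid W\cap C=\emptyset\},\qquad\mathcal S_D=\{(U,W)\in\mathcal S\mid U\cap D=\emptyset\}.$$
Call $\mathsf a=(A,B)\in\mathcal S$ *good* if $C\subseteq A$, $D\subseteq B$, and $\mathsf a\vee\mathsf b\in\mathcal S$ for all $\mathsf b\in\mathcal S_C$. The separation $(C\cup N(C),V\setminus C)$ is good, since it lies below every member of $\mathcal S_C$. Fix a maximal good $\mathsf a=(A,B)$, and let $Z=A\cap B$.

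We claim that $\mathsf a\wedge\mathsf c\in\mathcal S$ for all $\mathsf c\in\mathcal S_D$. Let $\mathsf c$ be a minimal counterexample. By Lemma 11, $\mathsf a\vee\mathsf c\in\mathcal S$. This separation is strictly above $\mathsf a$, as otherwise $\mathsf a\wedge\mathsf c=\mathsf c\in\mathcal S$. Its two sides still contain $C$ and $D$, respectively. By maximality, some $\mathsf b\in\mathcal S_C$ therefore satisfies $\mathsf a\vee\mathsf b\vee\mathsf c\notin\mathcal S$.

Since $\mathsf a\vee\mathsf b\in\mathcal S$, Lemma 11 gives $\mathsf c'=(\mathsf a\vee\mathsf b)\wedge\mathsf c\in\mathcal S$. We have $\mathsf c'\le\mathsf c$, so $\mathsf c'\in\mathcal S_D$. Also $\mathsf a\wedge\mathsf c'=\mathsf a\wedge\mathsf c$. Minimality forces $\mathsf c'=\mathsf c$. But then $\mathsf a\vee\mathsf b\vee\mathsf c=\mathsf a\vee\mathsf b\in\mathcal S$, a contradiction.

The claim says that $(B,A)$ is good when the roles of $C$ and $D$ are exchanged.

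**Shifting $\mathcal D_C$ to $B$.** Let $\mathcal D_C=(T,\chi)$ decompose $F[R]$. Attach each petal $K$ to a tree node $p_K$ with $N(K)\subseteq\chi(p_K)$, and root $T$ at $p_C$. Let $W_p$ be the union of the bags at or below $p$ and of the petals other than $C$ attached at or below $p$. Put $U_p=(V\setminus W_p)\cup\chi(p)$.

Every $x\in W_p\setminus\chi(p)$ has all its neighbors in $W_p$. This is clear if $x$ lies in a petal. Otherwise all bags containing $x$ lie strictly below $p$. A neighbor of $x$ in $R$ then occurs in a bag at or below $p$. A petal $K$ adjacent to $x$ has $x\in\chi(p_K)$, so it is attached strictly below $p$ and differs from $C$.

Thus $(U_p,W_p)$ is a separation with separator $\chi(p)$, and it belongs to $\mathcal S_C$. Since $\mathsf a$ is good, the separator of $\mathsf a\vee(U_p,W_p)$ is guarded. This separator is
$$\chi'(p)=(\chi(p)\cap B)\cup(Z\cap W_p).$$
Use these sets as new bags, and add a new root with bag $Z$ above $p_C$. We check that the result is a lenient tree decomposition of the subgraph induced by $R'=(R\cap B)\cup Z$.

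A node of $R'\setminus Z$ occurs in the same bags as before. The bags containing a node of $Z$ include the new root and are closed under taking ancestors. This proves the first axiom.

An edge of $F[R']$ with both ends in $R$ is covered as before. Any other edge of $F[R']$ has an end in $Z\cap K$ for some petal $K$, and so it lies in
$$Y_K=(Z\cap K)\cup(N(K)\cap B).$$
For $K\ne C$, we have $Y_K\subseteq\chi'(p_K)$. For $K=C$, we have $Y_C\subseteq Z\cup\chi'(p_C)$, a union of two adjacent bags. This proves the second axiom.

Finally, $B\setminus R'$ is the union of the sets $K\setminus A$ over the petals $K\ne C$. Each component $K'$ of $F[B\setminus R']$ lies in one such $K$ and satisfies $N(K')\subseteq Y_K\subseteq\chi'(p_K)$.

**Gluing.** Shift $\mathcal D_D$ to $A$ in the same way, and identify the two new roots. The two decompositions share exactly the nodes of $Z$, and no edge joins $A\setminus Z$ to $B\setminus Z$. The result is the required partial decomposition. ∎

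*Proof of Theorem 6.* Since $F\notin\mathcal L_{k,s}$, every partial decomposition has a petal. Choose an inclusion-minimal family $\mathcal H$ of flaps that is closed under taking larger flaps and contains a petal of every partial decomposition. Such a family exists, since the family of all flaps has both properties.

Suppose that $\mathcal H$ has disjoint members $C$ and $D$. We may take both to be minimal members. Then $\mathcal H\setminus\{C\}$ is still closed under taking larger flaps. So some partial decomposition has $C$ as its only petal in $\mathcal H$, and the same holds for $D$. Lemma 12 now gives a partial decomposition with no petal in $\mathcal H$, a contradiction.

Every guarded set $X$ is the single bag of a partial decomposition. We may therefore choose a component $\beta(X)\in\mathcal H$ of $F-X$. These components intersect pairwise. ∎

## Appendix E. Proofs of Theorems 7 and 8 and Corollary 9

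*Proof of Theorem 7.* (1) Sufficiency follows from Theorems 2 and 4. For necessity, note that a graph is in $\mathcal L_{k,s}$ if and only if all its components are. In one direction, restrict bags and guards to a component. In the other, join the trees by edges.

Let $F\notin\mathcal L_{k,s}$ have components $F_1,\dots,F_m$, with $F_1\notin\mathcal L_{k,s}$. Apply Theorem 6 and Proposition 5 to $F_1$ to obtain $G$ and $H$. Add to both a disjoint clique $K$ on $|V(F)|$ nodes. Counts from connected graphs are additive under disjoint unions, so Theorem 4 gives $G+K\equiv_{k,s}H+K$. Moreover,
$$\hom(F_i,G+K)\ge\hom(F_i,H+K)>0$$
for all $i$, and the first inequality is strict for $i=1$. Multiplying over $i$ shows that the counts of $F$ differ.

(2) We use an argument of Seppelt (2024). By Curticapean et al. (2017),
$$\operatorname{sub}(F,\cdot)=\sum_Q\lambda_Q\hom(Q,\cdot),$$
where $Q$ ranges over the isomorphism types of loop-free quotients of $F$, and every $\lambda_Q$ is nonzero. This gives sufficiency.

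Now suppose that $\operatorname{sub}(F,\cdot)$ is counted, and let $G\equiv_{k,s}H$ be input graphs. Homomorphism counts are multiplicative under categorical products. Hence $G\times J\equiv_{k,s}H\times J$ for every input graph $J$, and so
$$\sum_Q\lambda_Q\big(\hom(Q,G)-\hom(Q,H)\big)\hom(Q,J)=0.$$
No $Q$ has isolated nodes, so this identity extends to all graphs $J$. The functions $\hom(Q,\cdot)$ are linearly independent (Lovász, 2012). Thus every $\hom(Q,\cdot)$ is counted, and part 1 applies. ∎

*Proof of Theorem 8.* We use two families of graphs. The first consists of the cliques $K_{2k}$. Two adjacent bags of size $k$ show that $K_{2k}\in\mathcal L_{k,1}$.

For the second, let $\Theta_{k,s}$ have $s+1$ *branch nodes*. Join each pair of them by $2k+1$ paths with $k$ edges, each path having its own inner nodes. This graph has three properties.

* *Its treewidth is at most $\max(s,2)$.* Take a central bag of all branch nodes. For each path $a,v_1,\dots,v_{k-1},b$, attach the chain of bags $\{a,v_1,b\},\{v_1,v_2,b\},\dots$.
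* *It has a lenient tree decomposition with bags of size at most $s+1$.* Use the same central bag and the chains $\{v_1,b\},\dots,\{v_{k-1},b\}$.
* *It has a $(k,s)$-haven.* A connected set of at most $k$ nodes contains at most one branch node. So each guarded $X$ misses a branch node $b_X$. Let $\beta(X)$ be the component of $b_X$ in $\Theta_{k,s}-X$. If $b_X=b_Y$, the two components intersect. Otherwise, one of the $2k+1$ paths between $b_X$ and $b_Y$ has no inner node in $X\cup Y$. Its inner nodes lie in $\beta(X)\cap\beta(Y)$.

(1) Subdivide each edge $pq$ of a lenient tree decomposition by a node with bag $\chi(p)\cup\chi(q)$. This gives a tree decomposition, so all graphs in $\mathcal L_{k,s}$ have treewidth less than $2k$. Sufficiency follows from (W1) and Theorem 4.

If $j<2k$, apply (W2) to $K_{2k}$. The two resulting graphs have equally many isolated nodes, and by (W1) they remain $j$-WL-equivalent when these are deleted. The $(k,s)$-GT distinguishes them.

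(2) The class $\mathcal L_{k,s}$ contains all forests, using singleton bags. It also contains all graphs of treewidth less than $s$, since sets of size at most $s$ are guarded. This gives sufficiency. If $j>\max(s,2)$, apply Proposition 5 to $\Theta_{k,s}$. By (W1), the $j$-WL distinguishes the resulting pair, while the $(k,s)$-GT does not.

(3) If $k\ge k'$ and $s\ge s'$, then $\mathcal L_{k',s'}\subseteq\mathcal L_{k,s}$. If $k<k'$, then $K_{2k'}\in\mathcal L_{k',s'}$ has the $(k,s)$-haven $\beta(X)=V(K_{2k'})\setminus X$. If $s<s'$, then $\Theta_{k,s}\in\mathcal L_{k',s'}$ has a $(k,s)$-haven. In the last two cases, Proposition 5 gives a pair that only the $(k',s')$-GT distinguishes. ∎

*Proof of Corollary 9.* If $m\le2k$, two paths with at most $k$ nodes each cover the nodes of the cycle $C_m$. In any loop-free quotient, their images form a decomposition with two guarded bags. The expansion of $\operatorname{sub}(C_m,\cdot)$ into homomorphism counts shows that it is counted.

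If $m>2k$, deleting a $(k,1)$-guarded set from $C_m$ leaves a component with more than $m/2$ nodes. These components form a haven. The graphs of Appendix C are then $C_m+C_m$ and $C_{2m}$, and only the first contains an $m$-cycle. ∎

## Appendix F. Proof of Theorem 10

Only necessity needs a proof. The bias does not depend on $\mathbf P$. So the averaging argument of Appendix A bounds the walk-biased model by the refinement (1), with $\operatorname{atp}(\mathbf u,\mathbf v)$ extended by the walk types of all pairs of entries.

Let $F\notin\mathcal L_{k,s}$, take a haven from Theorem 6, and let $G,H$ be as in Appendix C. There, each pair $(\mathbf u,\mathbf v)$ is mapped by a single $\sigma_{M'}$ whose defect avoids both projections. The proof therefore applies to the extended refinement once we show that
$$\omega_G(x,y)=\omega_H(\sigma_Mx,\sigma_My)\tag{6}$$
whenever $M$ has a defect other than $\pi(x)$ and $\pi(y)$.

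Put $\varepsilon_e(v,S)=(-1)^{[e\in S]}$. Every fiber $\pi^{-1}(v)$ has $2^{\deg v-1}$ nodes. Since $\deg v\ge3$, the functions $\varepsilon_e$ and $\varepsilon_e\varepsilon_f$ sum to zero over the fiber, for distinct $e,f\in E(v)$. For nodes $x,y$ over the two ends of an edge $e$, the adjacency indicator is $\frac12(1+\varepsilon_e(x)\varepsilon_e(y))$. In particular, every node over $v$ has degree $\sum_{vw\in E(F)}2^{\deg w-2}$, in both $G$ and $H$.

Fix a walk $v_0,\dots,v_m$ in $F$ from $\pi(x)$ to $\pi(y)$, with $m\ge1$ and edges $e_1,\dots,e_m$. To count its lifts from $x$ to $y$, expand the product of the $m$ adjacency indicators and sum over the inner fibers. A nonconstant term survives only if it uses all $m$ edges and these edges are equal. The number of lifts is thus
$$2^{-m}\prod_{0<i<m}2^{\deg v_i-1}\cdot\Big(1+[e_1=\dots=e_m]\,\varepsilon_{e_1}(x)\,\varepsilon_{e_1}(y)\Big)$$
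in both graphs. If all edges are equal, then $e_1$ is incident with both $\pi(x)$ and $\pi(y)$, so $\sigma_M$ flips both signs or neither. All lifts of the walk have the same degree sequence. Walks of length zero are preserved because $\sigma_M$ is injective. This proves (6).

Hence the walk-biased model does not distinguish $G$ and $H$, although $\hom(F,G)>\hom(F,H)$. ∎
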